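# Procrastinating on Smaller Instances: Matching a Scaling Law with Constant Overhead at All but Logarithmically Many Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case, configuring an algorithm takes time linear in the number $n$ of configurations. Levin's universal search similarly pays a factor exponential in the length of the program it competes with. We show that these factors can be confined to a few instance sizes.

Suppose that instances can be sampled at every size $m$, and that some configuration has mean runtime at most $T(m)$, where the *scaling law* $T$ at least doubles from each size to the next. The configuration and the law are both unknown, and nothing is assumed about the other configurations. Let $\ell$ be the description length of the pair, for example $\log(nL)$ when there are $L$ candidate laws. We give a solver that starts untrained, receives one instance, and is charged for all of its experiments. For every $\delta$, at all but $\ell\cdot\widetilde O(\log(1/\delta))$ sizes, its mean running time is at most $272\,T(m)$ after capping at most a $\delta$ fraction of its executions. Every black-box solver with constant overhead has $\Omega(\log n\cdot\log(1/\delta))$ exceptional sizes on some problem, and we match this bound when $\delta$ is given.

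Applied to all programs of a unit-cost RAM, for a problem with a solution checker and an instance generator, the method yields a universal search with an absolute constant. A companion result shows that this search eventually matches, up to that constant, every quickly computable bound on any program's uncapped mean time, including generation and checking. No proof of the bound needs to exist.

## 1 Introduction

An algorithm configuration procedure searches the parameter settings of a solver for one that is fast on a given distribution of instances. Its experiments are solver runs, so it consumes the very resource that it is meant to save. Kleinberg et al. (2017) determined the worst-case price up to logarithmic factors. Finding an $(\epsilon,\delta)$-optimal configuration among $n$ candidates takes time $n\cdot\mathrm{OPT}/(\epsilon^2\delta)$, where OPT is the best mean runtime. The factor $n$ is exponential in the number of parameters. Settling for the top $\gamma$ fraction of configurations replaces it by $1/\gamma$, which does not help when good designs are rare.

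Practitioners often tune on small instances and deploy on large ones. This looks hard to justify without structural assumptions, since a configuration can excel at every size tested and then fail at the next.

We show that an assumption about *one* configuration is enough. If some configuration obeys a simple scaling law, then all the others together can mislead a suitable procedure at only logarithmically many sizes. At the remaining sizes, the whole search costs about as much as solving one instance.

### 1.1 Structured Procrastination and universal search

Structured Procrastination with Confidence (Kleinberg et al., 2019) is anytime and spends less effort on configurations that are clearly poor. LeapsAndBounds, CapsAndRuns and ImpatientCapsAndRuns (Weisz et al., 2018, 2019, 2020) also adapt to easy problems, and recent procedures optimize utility instead of runtime (Graham et al., 2023, 2025). All of these test every candidate they consider on the target distribution, so their bounds contain a term for each candidate.

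The extreme case of configuration takes all programs as candidates. For problems with checkable solutions, Levin (1973) matches any program $A$ within a factor $2^{O(|A|)}$. Trevisan (2010) observed that this factor cannot be made polynomial in $|A|$ on all inputs unless P = NP. Schmidhuber (2004) reduces the cost on sequences of tasks by reusing earlier solutions.

The closest earlier result is due to Hutter (2002). His algorithm runs within a factor 5 of any quickly computable time bound, plus lower-order terms, and it needs no checker. However, it requires a formal proof that the competing program is correct and meets the bound on every input. Its additive term is exponential in the length of that proof. The heuristics that are configured in practice rarely have such proofs, and they are typically fast only on average.

### 1.2 Our Contributions

We assume that instances can be sampled at every size. The benchmark is a law $T$ that at least doubles with the size and bounds the mean runtime of some configuration. The quantity $\ell$ is the logarithm of the inverse prior weight of this configuration–law pair. Write
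$$\Lambda(\delta)=\log(4/\delta)\,\bigl(\log\log(4/\delta)\bigr)^2 .$$

1. **Configuration for the price of one run (Theorem 3.2).** Given $m$ and the number $T(m)$, our procedure spends solver time at most $T(m)$. For all $\epsilon$ and $\delta$, at all but $O(\ell\,\Lambda(\epsilon\delta))$ sizes, its output is $(\epsilon,\delta)$-optimal relative to $T(m)$ with probability at least $0.95$. The running time does not depend on $n$, $\epsilon$ or $\delta$.

2. **A solver that pays for its own tuning (Theorem 3.6).** This is our main result. The solver is not told $T$ or $\delta$ and keeps nothing between instances. At all but $O(\ell\,\Lambda(\delta))$ sizes, its mean time, capped on at most a $\delta$ fraction of executions, is at most $272\,T(m)$.

3. **A matching lower bound (Theorem 4.1).** With any constant in place of 272, black-box solvers need $\Omega(\log n\cdot\log(1/\delta))$ exceptional sizes, even when the law is known. Our solver attains this order if it is given $\delta$.

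4. **Universal search with an absolute constant (Theorem 5.1).** On a unit-cost RAM, with a checker and a generator, result 2 extends to all programs and quickly computable laws, with a larger constant and with every machine step counted. If we ask only for finitely many exceptions, we can drop both the capping and the doubling assumption.

These results do not contradict the lower bound of Kleinberg et al. (2017), which concerns a single distribution. The constants in our bounds on the number of exceptional sizes are large, and we make no claim about practical performance.

### 1.3 Other Related Work

Styles et al. (2012) study tuning on easier instances empirically. Chatziafratis et al. (2024) prove that the performance of particular clustering and max-cut algorithms can be predicted from subsampled instances. In our setting, the performance of a typical configuration need not be predictable at all.

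We borrow several ideas.

- Our weights are a linear form of the specialist update of Freund et al. (1997). Spacing out updates to handle delayed feedback follows Weinberger and Ordentlich (2002).
- Testing many candidates cheaply and few expensively is the principle behind Hyperband (Li et al., 2018).
- Sampling exactly from weights that are accessible only through coin flips is in the spirit of Dughmi et al. (2017).
- Theorem 5.1(a) uses an elementary priority argument of the kind found in McCreight and Meyer (1969). Hirsch et al. (2012) test programs on sampled inputs to build acceptors that are optimal up to a polynomial.

Our main new ingredients are a recursive sampler for delayed specialist weights whose solver time is independent of the number of candidates, and an audit that makes even an arbitrarily bad configuration cheap to try.

## 2 Model

Let $N$ be a set of configurations, possibly infinite. For each *size* $m=1,2,\dots$ there is a distribution $\Gamma_m$ of instances from which we can sample. An instance includes the random seed. Configuration $i$ takes time $R(i,j)\in[1,\infty]$ on instance $j$. For $\theta\le\infty$, put
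$$R_{m,\theta}(i)=\mathbb E_{j\sim\Gamma_m}\min\{R(i,j),\theta\},\qquad R_m(i)=R_{m,\infty}(i).$$
Runs can be interleaved and stopped. Until Section 5 we count only the time spent running configurations, as is usual in this literature. The function $\log$ has base 2.

**Definition 2.1.** A random time $X$ is *$(C,\delta)$-competitive with $v$* if there is a threshold $\theta$ such that $\mathbb E\min\{X,\theta\}\le Cv$ and $\Pr[X>\theta]\le\delta$. Configuration $i$ is *$(\epsilon,\delta)$-optimal relative to $v$* at size $m$ if $R(i,j)$, for $j\sim\Gamma_m$, is $(1+\epsilon,\delta)$-competitive with $v$.

Taking $v=\min_iR_m(i)$ gives the optimality notion of Kleinberg et al. (2017).

A *solver* receives $m$ and one instance $j\sim\Gamma_m$. It may experiment on other instances, and it finishes when some configuration completes $j$. Its time includes all of its experiments.

**Definition 2.2.** A *law* is a partial function $T$ from sizes to positive integers such that
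$$T(m)\ge2^{m-m'}T(m')\qquad\text{for all } m'<m \text{ in }\operatorname{dom}T .$$
A *claim* is a pair $c=(i,T)$ of a configuration and a law. A size $m\in\operatorname{dom}T$ is a *fault* of $c$ if $R_m(i)>T(m)$.

The doubling condition fixes the unit of size. For exponential runtimes, one unit can be a constant number of variables. For polynomial runtimes, it can be a doubling of the input length.

Our procedures are given a probability distribution $\pi$ on claims. We assume that it uses countably many laws, each with positive probability.

**Definition 2.3.** A law $T$ is *attainable at cost $\ell$* if there are $\gamma>0$ and $f\ge0$ with $\ln(1/\gamma)+f\le\ell$ such that the claims with law $T$ and at most $f$ faults have total probability at least $\gamma$.

For example, let $\pi$ be uniform on $n$ configurations and $L$ laws. Any of these laws that is obeyed by some configuration is attainable at cost $\ln(nL)$. The definition also covers a $\gamma$ fraction of an infinite pool, and configurations that break the law occasionally.

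## 3 Procrastinating on Smaller Instances

### 3.1 Description of the algorithm

The solver guesses a runtime $v$ and asks a *nominator* for a configuration that should achieve it. The nominator experiments only at smaller sizes. The solver then runs the nominee on the input while *auditing* it on fresh instances of the same size.

**Algorithm 1.**

```
Solve(m, j):
  for t = 0, 1, 2, ...                              // phase t
    for v = 1, 2, 4, ..., 2^t                       // one round
      i := Nominate(m, v)
      if a configuration was returned:
        run i on j and Audit(i, m, 4v) at equal speeds, until
          the run on j finishes (then halt), or
          the audit fires (then end the round)

Audit(i, m, b):
  for k = 1, 2, ...
    run i on a fresh instance from Γ_m until it finishes, but
    fire if the audit's total time reaches kb with this run unfinished
```

The obvious nominator would return the configuration with the best record so far. This can fail at linearly many sizes.

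**Example 3.1.** For $k<n$, let configuration $k$ take time $k$ at sizes below $k$ and never finish at other sizes. Let configuration $n$ always take time $n2^m$. At each size $2\le m<n$, configuration $m$ has the least total runtime over the smaller sizes. It never finishes at size $m$.

Our nominator samples instead. The *cohort* $(m,v)$ is the set of claims with $T(m)=v$. Let $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$. For $c=(i,T)$, $m\in\operatorname{dom}T$ and an integer *depth* $d\ge1$, define the loss
$$\lambda_{m,d}(c)=\operatorname{clip}\left(2^d\left(\frac{R_{m,\,2^dT(m)}(i)}{T(m)}-1\right)\right).\tag{1}$$
The loss is zero unless $m$ is a fault of $c$. An *ideal coin* $\mathrm{Coin}(c,m,d)$ equals 1 with probability $\lambda_{m,d}(c)$ and equals 0 otherwise.

Fix $\sigma=30$ and a distribution $q$ on the positive integers with finite mean $\bar d$. The *anytime choice* of $q$ is
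$$q_{2^a}=2^{-a}a^{-2}\quad(a\ge1),$$
with the remaining mass on 1. It has $\bar d<3$. We use this choice unless we say otherwise.

**Algorithm 2.**

```
Draw(m, v):
  repeat                                            // one attempt
    sample c = (i, T) from π conditioned on T(m) = v
    sample jumps d_1, d_2, ... independently from q
    for r = floor((m-1)/σ) down to 1                // one visit
      m' := m - σr
      if r = d_1 + ... + d_k for some k, and m' is in dom T:
        do one of the following, each with probability 1/3
          (i)   pass
          (ii)  pass iff Coin(c, m', d_k) = 0
          (iii) c' := Draw(m', T(m')); pass iff Coin(c', m', d_k) = 1
      else pass with probability 2/3
      if the visit did not pass, abandon this attempt
    if every visit passed, return c
```

Step (ii) penalizes a claim for a broken promise. Step (iii) rewards it when a rival that made the same promise broke it. The reward matters because false laws can take turns agreeing with the true one, each at a different size. The jumps ensure that a deep and costly test occurs only far below the target size.

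The procedure $\mathrm{Nominate}(m,v)$ runs $\mathrm{Draw}(m,v)$ with *estimated coins*. Consider a coin for a claim $(i,T)$ at depth $d$ and size $m'=m-\sigma r$, where $m$ is the size of the outermost call. We run $i$ on
$$N_r=2^{10(r+1)}$$
fresh instances from $\Gamma_{m'}$ with cap $2^dT(m')$. We substitute the average capped runtime for its expectation in (1), and flip a coin with the resulting probability.

Nominate returns the configuration of the claim drawn. It returns nothing if the cohort has probability zero, or if its total solver time would exceed $v$.

### 3.2 Justification of the nominations

**Theorem 3.2.** *Nominate$(m,v)$ uses solver time at most $v$. Let $T$ be attainable at cost $\ell$, and let $q_d>0$. For all but at most $5760\,\bar d\,\ell/q_d$ sizes $m\in\operatorname{dom}T$, with probability at least $61/64$, Nominate$(m,T(m))$ returns a configuration $i$ with*
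$$R_{m,\,2^dT(m)}(i)\le(1+2^{-d})\,T(m).\tag{2}$$
*In particular, take the anytime choice of $q$ and any $\epsilon,\delta\in(0,1]$. At all but $O(\ell\,\Lambda(\epsilon\delta))$ sizes in $\operatorname{dom}T$, the output is $(\epsilon,\delta)$-optimal relative to $T(m)$ with probability at least $61/64$.*

The proof uses three lemmas. They identify the distribution sampled by Draw, bound its total loss, and bound the work needed to sample from it.

We define weights $w_m(c)>0$ by induction on $m$. For $m\le0$, put $w_m=1$ and $g_{m,d}=1$. For $m\ge1$, put
$$w_m(c)=\sum_dq_d\;w_{m-\sigma d}(c)\;g_{m-\sigma d,\,d}(c).\tag{3}$$
Let $\mu_{m,v}$ be the probability distribution on cohort $(m,v)$ that is proportional to $w_m\,d\pi$. Let $\bar\lambda_{m,d}(v)$ be the mean of $\lambda_{m,d}$ under $\mu_{m,v}$. For $c=(i,T)$, put
$$g_{m,d}(c)=\begin{cases}1+\tfrac12\bigl(\bar\lambda_{m,d}(T(m))-\lambda_{m,d}(c)\bigr)&\text{if } m\in\operatorname{dom}T,\\[2pt] 1&\text{otherwise.}\end{cases}$$
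Then $g_{m,d}\in[\frac12,\frac32]$. Multiplying $w_m$ by $g_{m,d}$ preserves the total weight of each cohort of size $m$. By induction, therefore,
$$\int w_m\,d\pi=1\quad\text{for all } m.\tag{4}$$

**Lemma 3.3.** *With ideal coins, the output of Draw$(m,v)$ has distribution $\mu_{m,v}$.*

*Proof.* We use induction on $m$. Condition on an attempt's claim $c$ and its jumps, and put $m_k=m-\sigma(d_1+\dots+d_k)$. By the induction hypothesis, a visit to a size $m_k\in\operatorname{dom}T$ passes with probability
$$\tfrac13\bigl(1+(1-\lambda_{m_k,d_k}(c))+\bar\lambda_{m_k,d_k}(T(m_k))\bigr)=\tfrac23\,g_{m_k,d_k}(c).$$
Every other visit passes with probability $2/3$, and different visits use independent randomness. Averaging over the jumps, an attempt with claim $c$ succeeds with probability
$$\left(\tfrac23\right)^{\lfloor(m-1)/\sigma\rfloor}\;\mathbb E\prod_{k:\,m_k\ge1}g_{m_k,d_k}(c).$$
Unrolling (3) shows that the expectation equals $w_m(c)$. The factor in front does not depend on $c$. So the first successful attempt has distribution $\mu_{m,v}$. ∎

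**Lemma 3.4.** *If $T$ is attainable at cost $\ell$, then*
$$\sum_dq_d\sum_{m\in\operatorname{dom}T}\bar\lambda_{m,d}(T(m))\le3\sigma\bar d\,\ell .$$

*Proof.* Let $\gamma$ and $f$ be as in Definition 2.3. Let $H$ be the set of claims with law $T$ and at most $f$ faults. Let $u_m$ be the mean of $\ln w_m(c)$ under $\pi$ conditioned on $H$. Then $u_m=0$ for $m\le0$. Jensen's inequality and (4) give $u_m\le\ln(1/\gamma)$ for all $m$.

Put $a_{m,d}=\bar\lambda_{m,d}(T(m))$ for $m\in\operatorname{dom}T$, and $a_{m,d}=0$ otherwise. For $c\in H$,
$$\ln g_{m,d}(c)\ge\tfrac13a_{m,d}-2\cdot\mathbf 1[m\text{ is a fault of }c].$$
Away from faults, this follows from $\ln(1+x/2)\ge x/3$ on $[0,1]$. At faults, it follows from $g_{m,d}\ge1/2$.

Apply concavity of the logarithm to (3), average over $H$, and sum over $1\le m\le M$. This gives
$$\sum_{m\le M}u_m\;\ge\;\sum_dq_d\Bigl(\sum_{m\le M-\sigma d}u_m+\frac13\sum_{m\le M-\sigma d}a_{m,d}-2f\Bigr).$$
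Rearranging,
$$\frac13\sum_dq_d\sum_{m\le M-\sigma d}a_{m,d}\;\le\;\sum_dq_d\sum_{M-\sigma d<m\le M}u_m+2f\;\le\;\sigma\bar d\ln\frac1\gamma+2f\;\le\;\sigma\bar d\,\ell .$$
Now let $M\to\infty$. ∎

**Lemma 3.5.** *With ideal or estimated coins, Draw$(m,v)$ and its nested calls make at most $4^r$ visits to size $m-\sigma r$ in expectation. Any coin flipped during such a visit has depth at most $r$ and concerns a claim with $T(m-\sigma r)\le2^{-\sigma r}v$.*

*Proof.* Whatever the coins do, each visit passes with conditional probability at least $1/3$. An attempt that reaches size $m-\sigma r$ has $r$ visits left, including this one. It therefore succeeds with conditional probability at least $3^{-r}$. The call stops at its first success, so its own attempts make at most $3^r$ visits to that size in expectation.

Each visit starts a nested call with probability at most $1/3$. Let $V_r$ be the supremum of the expected number of visits in the lemma, taken over all calls and all ways of generating coins. A nested call made at size $m-\sigma e$ contributes at most $V_{r-e}$ if $e<r$, and nothing otherwise. By induction,
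$$V_r\le3^r+\sum_{e=1}^{r-1}3^{e-1}V_{r-e}\le3^r+4\,(4^{r-1}-3^{r-1})\le4^r .$$

For the second statement, the depth $d_k$ is at most $d_1+\dots+d_k$, which is at most $r$. Moving down by $\sigma e$ sizes divides the value of a law by at least $2^{\sigma e}$. A rival drawn in step (iii) has the same value at that size as the claim that requested it. The bound on $T(m-\sigma r)$ follows along the chain of nested calls. ∎

*Proof of Theorem 3.2.* The time bound holds by construction. By Lemma 3.4, at most $64\cdot3\sigma\bar d\,\ell/q_d=5760\,\bar d\,\ell/q_d$ sizes have $\bar\lambda_{m,d}(T(m))>1/64$. Fix any other size $m\in\operatorname{dom}T$, and put $v=T(m)$.

Couple two executions of Draw$(m,v)$ without a time limit, one with ideal coins and one with estimated coins. They share their random choices until a coin differs, and each pair of coins is coupled optimally. We bound the probabilities of three events.

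*The ideal output violates (2).* In that case its loss is 1. By Lemma 3.3, this has probability at most $\bar\lambda_{m,d}(v)\le1/64$.

*Some coin differs.* Consider a coin of depth $d'\le r$ at size $m-\sigma r$. The normalized capped runtimes lie in $[0,2^{d'}]$, so their average has standard deviation at most $2^{d'-1}/\sqrt{N_r}$. The expression in (1) is $2^{d'}$-Lipschitz in the normalized mean. The two coin probabilities therefore differ by at most
$$\frac{4^r}{2\sqrt{N_r}}=\frac{8^{-r}}{64}.$$
Each visit flips at most one coin outside its nested call. By Lemma 3.5, some coin differs with probability at most $\sum_{r\ge1}4^r8^{-r}/64=1/64$.

*The estimated execution takes time more than $v$.* A coin at size $m-\sigma r$ costs at most $N_r\,2^r\,2^{-\sigma r}v$. So the expected total cost is at most
$$\sum_{r\ge1}4^r\,2^{10(r+1)}\,2^r\,2^{-30r}\,v=v\sum_{r\ge1}2^{10-17r}<\frac v{64}.$$
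By Markov's inequality, this event has probability at most $1/64$.

If none of the three events occurs, Nominate returns a configuration satisfying (2).

Finally, let $d$ be the least power of two with $2^d\ge4/(\epsilon\delta)$. Then (2) bounds the capped mean by $(1+\epsilon)T(m)$. By Markov's inequality, it also bounds the timeout probability by $2^{1-d}\le\delta$. For the anytime choice, $1/q_d=d\log^2d=O(\Lambda(\epsilon\delta))$. ∎

### 3.3 Running time analysis

Algorithm 1 guesses only powers of two. We therefore run it with the prior obtained from $\pi$ by rounding all values of all laws up to powers of two. A rounded law is still a law, and rounding creates no faults.

**Theorem 3.6.** *Let $T$ be attainable at cost $\ell$. For every $\delta\in(0,1]$, at all but $O(\ell\,\Lambda(\delta))$ sizes $m\in\operatorname{dom}T$, the total time of Algorithm 1 on $j\sim\Gamma_m$ is $(272,\delta)$-competitive with $T(m)$. If $\delta$ is given, a different choice of $q$ reduces the number of exceptional sizes to $O(\ell\log(4/\delta))$.*

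The difficulty is that most guesses $v$ are too small, and their nominees may be arbitrarily bad. A fixed cap near $v$ would interrupt good nominees with heavy tails. A fixed cap near $v/\delta$ would make bad nominees too expensive.

The audit avoids both problems. Running instances back to back is a poor way to estimate a runtime distribution, because the process can get stuck on one instance (Lucier, 2019). For an audit, getting stuck is the evidence we want.

**Lemma 3.7.** *Let $\tau$ be the time that Audit$(i,m,b)$ uses before firing, with $\tau=\infty$ if it never fires. Let $X$ be the runtime of $i$ on an independent instance from $\Gamma_m$. For every configuration $i$ and every $\theta\le\infty$,*
$$\mathbb E\min\{X,\tau\}\le2b\qquad\text{and}\qquad\Pr[\tau<\theta]\le R_{m,\theta}(i)/b .$$

*Proof.* Let $X_1,X_2,\dots$ be the runtimes of the audit's instances. Let $K$ be the least $k$ with $X_1+\dots+X_k>kb$, or $\infty$ if there is none. Then $\tau=Kb$.

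The event $\{K\ge k\}$ is independent of $X_k$. If it occurs and $X_k>kb$, then $K=k$. Hence
$$\mathbb E\min\{X,\tau\}\le b+b\sum_{k\ge1}\Pr[K>k]\,\Pr[X>kb]\le b+b\sum_{k\ge1}\Pr[K=k]\le2b .$$

For the second bound, put $Y_k=\min\{X_k,\theta\}$. If $Kb<\theta$, then $Y_1+\dots+Y_K>Kb$. Indeed, either no term was truncated, or some term equals $\theta>Kb$. The running averages of i.i.d. nonnegative integrable variables form a reverse martingale, so Doob's maximal inequality gives
$$\Pr\Bigl[\sup_k\tfrac1k(Y_1+\dots+Y_k)>b\Bigr]\le\mathbb E Y_1/b .$$
If $\mathbb EY_1=\infty$, there is nothing to prove. ∎

The next lemma applies to any nominator, and we use it again in Section 5.

**Lemma 3.8.** *Fix $m$ and $\theta\le\infty$. Suppose that calls to the nominator are independent of each other and of the input, and that a call with guess $v$ takes time at most $v$. Suppose that, for some $s\ge0$, a call with guess $2^s$ returns a configuration with $R_{m,\theta}(i)\le\frac{17}{16}2^s$ with probability at least $\frac{15}{16}$. Then the time $Z$ of Algorithm 1 satisfies*
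$$\mathbb E\min\{Z,\theta\}\le136\cdot2^s .$$

*Proof.* Generate the nomination and the entire audit of every round in advance. Define the *charge* of a round with guess $v$ to be $v+2\min\{R(i,j),\tau\}$, or $v$ if there is no nominee. The charge bounds the duration of the round if it is executed. By Lemma 3.7 with $b=4v$, the expected charge is at most $17v$. So the expected total charge of phase $t$ is at most $34\cdot2^t$.

Call a round *terminal* if it has a nominee and $\tau\ge\theta$. If a terminal round is executed, it either solves the input or lasts for time at least $\theta$. Thus $\min\{Z,\theta\}$ is at most the total charge of the phases that have no terminal round in any earlier phase.

Whether a round is terminal does not depend on $j$. So the event that no round before phase $t$ is terminal is independent of the charge of phase $t$.

Every phase $t\ge s$ contains a round with guess $2^s$. By Lemma 3.7, that round fails to be terminal with probability at most $\frac1{16}+\frac{17}{64}<\frac13$, independently across phases. Therefore
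$$\mathbb E\min\{Z,\theta\}\le\sum_{t<s}34\cdot2^t+\sum_{r\ge0}3^{-r}\cdot34\cdot2^{s+r}\le136\cdot2^s .\qquad∎$$

*Proof of Theorem 3.6.* The rounded law $T'$ is attainable at cost $\ell$ under the rounded prior, and $T'(m)<2T(m)$. Let $d$ be the least power of two with $2^d\ge136/\delta$. Apply Theorem 3.2 to $T'$ and $d$.

At a size that is not exceptional, the hypothesis of Lemma 3.8 holds with $2^s=T'(m)$ and $\theta=136\,T'(m)/\delta$. Hence
$$\mathbb E\min\{Z,\theta\}\le136\,T'(m)\le272\,T(m),$$
and Markov's inequality gives $\Pr[Z>\theta]\le136\,T'(m)/\theta=\delta$.

There are $O(\bar d\,\ell/q_d)$ exceptional sizes. For the anytime choice of $q$, this is $O(\ell\,\Lambda(\delta))$. If $\delta$ is given, put all the mass of $q$ on $d$. The count is then $O(\ell d)=O(\ell\log(4/\delta))$. ∎

The user need not supply a short list of laws. For example, one prior handles all exponential bounds.

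**Corollary 3.9.** *There is a solver, given only a set of $n$ configurations, with the following property. Suppose that some configuration has $R_m(i)\le a\rho^m$ for all $m\le M$, where $a\ge1$ and $\rho\ge2$ are real. Then for every $\delta\in(0,1]$, the solver is $(O(1),\delta)$-competitive with $a\rho^m$ at all but*
$$O\bigl(\log(nM\log(2a\rho))\cdot\Lambda(\delta)\bigr)$$
*sizes $m\le M$.*

*Proof.* For integers $\alpha\ge0$ and $B\ge M\ge1$, take the law $T(m)=2^{\alpha+\lceil Bm/M\rceil}$ on $\{1,\dots,M\}$. Give it weight proportional to $((\alpha+1)BM)^{-2}$, and pair it with a uniformly random configuration. The choice $\alpha=\lceil\log a\rceil$ and $B=\lceil M\log\rho\rceil$ gives $a\rho^m\le T(m)\le8a\rho^m$. Apply Theorem 3.6. ∎

## 4 A Matching Lower Bound

A *black-box* solver learns about configurations only by running them and observing whether they have finished. It may experiment at any size, and it may pause and resume runs.

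**Theorem 4.1.** *Let $C\ge1$, $0<\delta\le1/4$ and $n\ge1$. For every black-box solver there is a problem with $n$ configurations such that*

- *one configuration satisfies $R_m(i)\le2^{m+1}$ for all $m$, and*
- *the solver fails to be $(C,\delta)$-competitive with $2^{m+1}$ at no fewer than*
$$\tfrac12\,\bigl\lfloor\log n/\log(20C)\bigr\rfloor\,\bigl(\lfloor\log(1/\delta)\rfloor-1\bigr)$$
*sizes.*

The construction divides the sizes into epochs. In each epoch, all but a small fraction of the surviving configurations develop a defect. Observing the defect takes equally long at every size in the epoch, so smaller instances do not help.

*Proof.* Put
$$h=\lfloor4C\rfloor+1,\qquad K=4h\le20C,\qquad r=\lfloor\log n/\log K\rfloor,\qquad\Delta=\lfloor\log(1/\delta)\rfloor-1 .$$
Fix a set $S_0$ of $K^r$ configurations. For $k=1,\dots,r$, let $S_k$ be a uniformly random subset of $S_{k-1}$ of cardinality $|S_{k-1}|/K$.

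Epoch $k$ consists of the sizes $(k-1)\Delta<m\le k\Delta$. Put $\Theta_k=2^{k\Delta}$. At a size $m$ in epoch $k$, an instance is *hard* with probability
$$p_m=2^m/\Theta_k\ge2^{1-\Delta}\ge4\delta .$$
On a hard instance of epoch $k$, members of $S_k$ take time $\Theta_k$, and other configurations never finish. Every configuration takes time 1 on all other instances, including all instances beyond the last epoch. The single member of $S_r$ has mean runtime at most $1+2^m\le2^{m+1}$ at every size.

Fix $m$ in epoch $k$, and suppose that the input is hard. Condition on $S_0,\dots,S_{k-1}$, on the solver's random choices, and on the streams of instances from which it samples. Consider the reference execution in which no run on a hard instance of epoch $k$ or later ever finishes. Let $Q$ be the set of configurations that, by time $h\Theta_k$, have received a run of length at least $\Theta_k$. Then $|Q|\le h$, and $Q$ is determined by the conditioning.

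If $Q\cap S_k=\emptyset$, the real execution agrees with the reference execution through time $h\Theta_k$. The solver's time $Z$ then exceeds $h\Theta_k$. Moreover, $\Pr[Q\cap S_k\ne\emptyset]\le h/K=1/4$.

By Markov's inequality, with probability at least $1/2$ over the sets $S_1,\dots,S_r$, we have $\Pr[Z>h\Theta_k\mid\text{the input is hard}]\ge1/2$. For such sets,
$$\Pr[Z>h\Theta_k]\ge p_m/2>\delta .$$
Every threshold $\theta$ with $\Pr[Z>\theta]\le\delta$ therefore exceeds $h\Theta_k$, and
$$\mathbb E\min\{Z,\theta\}\ge\frac{p_m}2\,h\Theta_k=\frac h4\,2^{m+1}>C\,2^{m+1}.$$
So the expected number of sizes at which the solver fails is at least $r\Delta/2$. Some choice of the sets attains this number. ∎

Letting $\delta\to0$ shows that, for uncapped means, the number of exceptional sizes cannot be bounded in terms of $n$ and $C$ alone.

## 5 Handling All Programs

We now take $N$ to be the set of all programs, and we count every machine step.

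Our machine is a stored-program, unit-cost RAM with addition, subtraction, comparison and indirect addressing (Cook and Reckhow, 1973). We add fair coins and read-only access to inputs. Programs are binary strings that can be decoded in polynomial time, and invalid strings loop forever.

A decoded program can be interpreted and clocked at a constant cost per step, independent of the program. A bounded number of interpreted processes can share memory by interleaving their addresses. A process's memory can be cleared in time proportional to its runtime by logging its writes.

A *search problem* consists of a deterministic checker $V(x,y)$ and a randomized generator $G(z)$. The *label* $z$ is a binary string, such as a size. For a program $A$, let $t_A(z)$ be the expected number of steps needed to generate $x\leftarrow G(z)$, compute $y\leftarrow A(z,x)$, and run $V(x,y)$. An execution that does not end in acceptance counts as infinite.

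**Theorem 5.1.** *There is an absolute constant $C$ such that every search problem has a randomized program $U(z,x)$ that outputs only accepted solutions and has the following properties. Let $A$ be any program. Let $P$ be any deterministic program computing a partial positive-integer function $T$ with $t_A(z)\le T(z)$ on $\operatorname{dom}T$.*

**(a)** *Suppose that $P$ takes $o(T(z))$ steps as $z$ ranges over $\operatorname{dom}T$. Then, for all but finitely many $z\in\operatorname{dom}T$, the expected time of $U$ on $x\leftarrow G(z)$ is at most $C\,T(z)$.*

**(b)** *Suppose that the labels are sizes, that $T$ is a law defined at every size, and that $P(m)$ halts within $2^{m/8}$ steps for all $m\ge m_0$. Then, for every $\delta\in(0,1]$, the time of $U$ on $x\leftarrow G(m)$ is $(C,\delta)$-competitive with $T(m)$ at all but*
$$O\bigl(m_0+(|A|+|P|+1)\,\Lambda(\delta)\bigr)$$
*sizes.*

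Part (a) needs neither capping nor doubling. Taking $G(z)=z$, it also covers bounds that depend on the individual input.

*Proof.* The program $U$ alternates between two copies of Algorithm 1, with one nominator for each part. An experiment runs the generator, the configuration and the checker. The run on the input omits the generator, which only shortens it.

We will implement each nominator in $O(v)$ steps. The machine time of each copy is then at most an absolute constant times the sum of the charges of its executed rounds, as defined in Lemma 3.8. That lemma uses only the marginal distribution of each run on the input, together with its independence from the audits and nominations. So each run may use fresh coins.

**(a)** Enumerate all pairs $(A_k,P_k)$ of a program and a deterministic program. Call a pair *false* if there is a label $z$ on which $P_k$ halts with $t_{A_k}(z)>P_k(z)$.

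For each integer cap, the capped expectation can be computed exactly by enumerating coin sequences. These values increase to $t_{A_k}(z)$. Hence there is a program $F$ that enumerates exactly the false pairs.

Given $z$ and $v$, the nominator runs $F$ for $v$ steps. For each $k\le\log v$, it spends $\lfloor v2^{-k}\rfloor$ steps decoding pair $k$ and evaluating $P_k(z)$. It returns $A_k$ for the least $k$ that has not been listed by $F$ and for which it has found $P_k(z)\le v$, if there is one. This takes $O(v)$ steps.

Let $k^*$ be the index of $(A,P)$, which is not false. There is a $v_0$ such that $F$ lists all false pairs of index below $k^*$ within $v_0$ steps. Since $P$ takes $o(T(z))$ steps, the following hold for all but finitely many $z\in\operatorname{dom}T$:

- $T(z)\ge\max\{v_0,2^{k^*}\}$;
- decoding pair $k^*$ and evaluating $P(z)$ take at most $\lfloor T(z)2^{-k^*}\rfloor$ steps.

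For such a label, let $v$ be the power of two in $[T(z),2T(z))$. Pair $k^*$ is eligible, so the nominator selects some $k\le k^*$. That pair is not false, and hence $t_{A_k}(z)\le P_k(z)\le v$. Lemma 3.8 with $\theta=\infty$ proves (a).

**(b)** Associate a law $T_{P'}$ with every deterministic program $P'$ as follows. Consider $m=1,2,\dots$ in order. Include $m$ in the domain, with value $P'(m)$, if all of these conditions hold:

- $|P'|\le m/16$;
- $P'(m)$ halts within $2^{m/8}$ steps, with an integer value of at least $2^{m-1}$;
- $P'(m)\ge2^{m-m'}T_{P'}(m')$ for every size $m'$ already included.

To sample a claim $(A',T_{P'})$, choose $A'$ and $P'$ independently, giving each string of length $k$ probability $2^{-2k-1}$.

The law $T_P$ is a restriction of $T$, and its domain contains every $m\ge\max\{m_0,16|P|\}$. It is attainable at cost $O(|A|+|P|+1)$. It remains to implement Nominate$(m,v)$ for the rounded prior.

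If $v<2^{m-1}$, the cohort is empty. Otherwise $m\le\log v+1$. Simulating runs costs $O(v)$ steps. The remaining work is as follows.

- We tabulate the laws of all programs of length at most $m/16$ at all sizes up to $m$. This takes $2^{3m/16}\operatorname{poly}(m,\log v)$ steps. Only values at most $v$ need to be rounded.
- Every nonempty cohort at a size up to $m$ has probability at least $2^{-m/8-1}$. Using rejection sampling and the table, an attempt takes $2^{m/8}\operatorname{poly}(m,\log v)$ expected steps, excluding runs and nested calls. This includes decoding $A'$, sampling the jumps, and flipping coins with rational probabilities.
- The expected number of attempts, including nested ones, is at most $2\cdot4^{m/\sigma}$. Indeed, each attempt either visits the lowest size in the loop or belongs to a call at a size of at most $\sigma$. A call of the latter kind makes one attempt, and it is either the outermost call or was started by a visit to that lowest size. Lemma 3.5 bounds the number of these visits.

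Both $3/16$ and $1/8+1/15$ are below $1/5$. So the expected remaining work is at most $2^{m/5}\operatorname{poly}(m,\log v)=O(v)$. Stop the nominator when this work exceeds a sufficiently large absolute constant times $v$.

By Markov's inequality, stopping adds at most $1/64$ to the failure probability in Theorem 3.2. The success probability is still at least $15/16$, as Lemma 3.8 requires. The proof of Theorem 3.6 now gives (b). ∎

Levin (2022) asks whether a complete search problem can have an algorithm that no other algorithm beats by a fixed constant factor on infinitely many inputs. Part (a) gives a guarantee of this kind against running-time bounds that can be computed quickly. For 3-SAT, such a bound cannot be replaced by the competitor's actual running time, under a standard hypothesis. The argument is a self-reduction in the spirit of Trevisan's observation.

The *randomized exponential time hypothesis* (cf. Impagliazzo and Paturi, 2001) states that, for some $\eta>0$, no bounded-error algorithm decides 3-SAT on $k$ variables in time $O(2^{\eta k})$.

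**Proposition 5.2.** *Assume the randomized exponential time hypothesis. Among algorithms that find a satisfying assignment of every satisfiable 3-CNF formula in finite expected time, there is no $U$ with the following property for some constant $C$: for every such algorithm $A$, the expected time of $U$ is at most $C$ times that of $A$ on all but finitely many satisfiable formulas.*

*Proof.* Suppose that $U$ and $C\ge1$ exist. Let $t(k)$ be the largest expected time of $U$ on a satisfiable formula with $k$ declared variables, clauses of width at most three, and no repeated clauses.

Fix $r$. For $\beta\in\{0,1\}^r$, let $A_\beta$ alternate between running $U$ on the input formula and running $U$ on the formula with its last $r$ variables set to $\beta$. It outputs the first verified assignment.

On each satisfiable formula, some $A_\beta$ takes expected time at most $c\,t(k-r)+\operatorname{poly}(k)$, where $c\ge1$ does not depend on $r$. There are finitely many $\beta$. So for all large $k$,
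$$t(k)\le Cc\,t(k-r)+\operatorname{poly}(k).$$
It follows that $t(k)\le(Cc)^{k/r}\operatorname{poly}(k)$. Running $U$ for three times this bound and checking its output decides 3-SAT with bounded error. For large $r$, this contradicts the hypothesis. ∎

## 6 Conclusion

On a single distribution, the worst-case cost of configuration is linear in the number of candidates. If instances can be generated at all sizes and one candidate follows a simple doubling law, the cost is a constant multiple of that law at all but logarithmically many sizes, under the usual capped objective. For black-box solvers with constant overhead, a known law and a given $\delta$, the optimal number of exceptional sizes is $\Theta(\log n\cdot\log(1/\delta))$.

Three questions remain. We do not know the best constant that can replace 272. We do not know whether handling all $\delta$ at once requires any of the extra $\log\log(1/\delta)$ factors. Finally, our prior is fixed in advance. It would be valuable to let a model-based search propose configurations as the sizes grow, while keeping the same guarantee.
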